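# How Much Can an Uncorrelated Node Attribute Help Community Detection?

Claude

*Autonomous unpublished manuscript*

## Abstract

A node attribute can help to detect communities even when it is independent of them, because it tells us how to read each edge. We measure this effect in the sparse block model with two communities and $R$ equally likely attribute categories. When the attribute is observed, Li's detectability threshold is $\rho=1$ for an explicit signal-to-noise ratio $\rho$. We ask how large $\rho$ can be while no estimator based on the graph alone correlates with the communities inside any category. For large $R$, the answer lies between constant multiples of $R^{1/3}$ and $R^{1/3}\ln^{2/3}R$. If the graph must also be contiguous to an Erdős–Rényi graph, the answer has order exactly $R^{1/4}\ln^{3/4}R$. If all categories carry the same total signal, it has order $\ln R$. The results are information-theoretic and place no limit on computation.

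## 1 Introduction

Network data usually come with attributes of the nodes, and collecting them has a cost. It is therefore useful to know how much an attribute can be worth. Much of the theory concerns attributes that are correlated with the communities, as in the contextual model of Y. Deshpande et al. [1]. Y. Li [2] pointed out that an attribute independent of the communities can help too. It sorts the edges into classes of different reliability, much as the edge labels of S. Heimlicher et al. [3] do.

Li derived a Kesten–Stigum threshold $\rho=1$ for the stochastic block model (SBM) with such an attribute. Efficient algorithms above thresholds of this kind were later given by L. Stephan and L. Massoulié [4] and by S. Liu et al. [5]. Li also compared this threshold, in a symmetric example, with that of the plain SBM obtained by averaging over the attribute. With $R$ categories, the ratio of the two can approach $R$.

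However, an attribute that is not observed still shapes the graph, and an estimator may infer it together with the communities. M. Esmaeili and A. Nosratinia [6] studied exact recovery with observed and unobserved variables of this kind. For bounded degrees, the closest results are those of E. Abbe and C. Sandon [7] and of J. Banks et al. [8], who showed that detection can be possible below the Kesten–Stigum threshold. Banks et al. located the threshold of the symmetric model up to constants and gave a sufficient condition for contiguity in general models. To our knowledge, the largest possible benefit of observing an attribute has not been determined.

In this paper we determine it for two communities and equally likely categories. We call the communities *hidden* if the graph alone does not allow them to be detected inside any category.

| Models with hidden communities | Order of the largest possible $\rho$ |
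|---|---|
| All such models (Theorem 1) | $R^{1/3}$, up to a factor $\ln^{2/3}R$ |
| Graph contiguous to Erdős–Rényi (Theorem 2) | $R^{1/4}\ln^{3/4}R$ |
| Same total signal in every category (Theorem 3) | $\ln R$ |

The last line extends the logarithmic behaviour known for symmetric models [7, 8]. The two power laws are the main results. In both, the extremal models have a few hub categories that carry a strong signal, while every other node carries too little to give away its own category.

## 2 Model

Each of $n$ nodes has a community $s_i\in\{\pm1\}$ and a category $r_i\in[R]$. These variables are independent and uniform, and $\tau_i=(s_i,r_i)$ is the *type* of node $i$. Given the types, each pair is joined independently with probability $c_{ij}/n$, where

$$c_{ij}=d_{r_ir_j}\,(1+\lambda_{r_ir_j}s_is_j).$$

The symmetric arrays $d_{ab}\ge0$ and $\lambda_{ab}\in[-1,1]$ are known, and they stay fixed as $n\to\infty$. This is the general two-community form of the connection probabilities under the equal-degree condition of [2]. Put

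$$\mu_{ab}=d_{ab}/R,\qquad M_{ab}=\mu_{ab}\lambda_{ab}^2,\qquad \rho=\|M\|.$$

The matrix $M$ has the same nonzero eigenvalues as the $R^2\times R^2$ branching matrix of [2].

The communities are **hidden** if

$$\max_{a}\ \sup_{\hat s}\ \frac1n\,\mathbb E\Big|\sum_{i:\,r_i=a}s_i\hat s_i\Big|\longrightarrow0, \tag{1}$$

where $\hat s\in[-1,1]^n$ ranges over all estimators, possibly randomized, that see only the graph $G$.

Correlation is measured inside categories to exclude a trivial effect. Exchanging the names of the two communities in one category changes neither $\rho$ nor the law of $G$. Doing so in half of the categories of a plain SBM makes $G$ independent of $s$, at any signal strength.

A model is **invisible** if its communities are hidden and $G$ is also contiguous to $G(n,d/n)$, where $d=R^{-2}\sum_{a,b}d_{ab}$. Contiguity means that events of vanishing probability under $G(n,d/n)$ have vanishing probability under the model. A model is **balanced** if all row sums of $M$ are equal.

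Let $\Gamma(R)$ be the supremum of $\rho$ over models with hidden communities. Define $\Gamma_{\rm inv}(R)$ and $\Gamma_{\rm bal}(R)$ by restricting further to invisible and to balanced models. Multiplying all $d_{ab}$ by $t$ multiplies $\rho$ by $t$, and deleting edges at random preserves (1). Thus $\Gamma(R)$ is the largest ratio between the edge density needed without the attribute and Li's threshold density with it.

Throughout, $L=\ln(2eR)$ and $D(\cdot\|\cdot)$ is relative entropy. The letters $\kappa$ and $C$ denote positive absolute constants that may change from line to line. Terms $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with the model fixed.

## 3 Detectability threshold in SBM with unobserved attributes

**Theorem 1.** *For all sufficiently large $R$,*

$$\kappa R^{1/3}\le\Gamma(R)\le CR^{1/3}L^{2/3}.$$

We prove the upper bound here and the lower bound in Section 4.

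Fix a set $A$ of $m\ge1$ categories. The following local experiment describes the edges from one node into $A$. Draw a uniform type $(s,b)$. Given it, draw independent counts

$$N^k_{\sigma a}\sim\mathrm{Poi}\big(\mu_{ab}(1+\sigma s\lambda_{ab})/6\big),\qquad a\in A,\quad\sigma=\pm1,\quad k=1,2 .$$

**Lemma 1.** *If the communities are hidden, then*

$$\sum_{a,b\in A}M_{ab}\le4mL. \tag{2}$$

*Moreover, for all functions $w_a=w_a(N^1,N^2)$ with $|w_a|\le1/2$,*

$$\sum_{a\in A}\mathbb E\big[\mu_{ab}(s\lambda_{ab}w_a-w_a^2)\big]\le 6mL/R. \tag{3}$$

*Proof.* We add edges gradually and compare the information gained with an entropy. This is a standard device; see for example [9].

Give every edge an independent uniform arrival time in $[0,1]$, and let $\mathcal G_t$ be the history up to time $t$. Given the types, a pair that has not yet arrived has intensity $c_{ij}/(n-tc_{ij})$. Let $T_i=\tau_i$ if $r_i\in A$, and $T_i=*$ otherwise. Then

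$$I(T;\mathcal G_1)\le H(T)\le nmL/R.$$

Let $x_{ij}(t)$ and $y_{ij}(t)$ be the intensities given $(\mathcal G_t,T)$ and given $\mathcal G_t$. The likelihood formula for point processes [10, Ch. 19] gives

$$I(T;\mathcal G_1)=\sum_{i<j}\int_0^1\mathbb E\Big[x_{ij}\ln\frac{x_{ij}}{y_{ij}}-x_{ij}+y_{ij}\Big]dt .$$

The expression in brackets is at least $x_{ij}\ln(1+\psi)-y_{ij}\psi$ for every $\psi>-1$. For each ordered pair take

$$\psi_{ij}=\mathbf 1\{r_i\in A\}\,s_i\,w_{r_i,j}(t),$$

where the $w_{a,j}(t)$ are $(\mathcal G_t,T)$-measurable and bounded in absolute value by a constant less than $1$. Write $\hat c_{ij}(t)=\mathbb E[c_{ij}\mid\mathcal G_t]$. The expected number of pairs that ever arrive is $O(n)$, so

$$\frac{mL}R\ge\frac1{2n^2}\sum_{i\ne j}\int_0^1\mathbb E\big[c_{ij}\ln(1+\psi_{ij})-\hat c_{ij}(t)\psi_{ij}\big]dt-o(1).$$

For each $j$ and $t$, the vector $(\hat c_{ij}(t))_i$ is a bounded randomized function of $G$. Hence (1) gives, uniformly in $j$ and $t$,

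$$\frac1n\,\mathbb E\Big|\sum_i\hat c_{ij}\psi_{ij}\Big|\le\sum_{a\in A}\frac1n\,\mathbb E\Big|\sum_{i:\,r_i=a}s_i\hat c_{ij}\Big|=o(1).$$

We conclude that

$$\frac{mL}R\ge\frac1{2n^2}\sum_{i\ne j}\int_0^1\mathbb E\big[c_{ij}\ln(1+\psi_{ij})\big]dt-o(1). \tag{4}$$

For (2), take $w_{a,j}=\theta\,\mathbf 1\{r_j\in A\}s_j\lambda_{ar_j}$. Let $n\to\infty$ and then $\theta\uparrow1$. Since $\frac12\sum_\sigma(1+\sigma\lambda)\ln(1+\sigma\lambda)\ge\lambda^2/2$, the limit of the right side of (4) is at least $\frac1{4R}\sum_{a,b\in A}M_{ab}$.

For (3), count the neighbours of $j$ of each type $(\sigma,a)$ that arrive in $[0,\frac13]$ and in $(\frac13,\frac23]$. Together with $\tau_j$, these counts converge in law to the local experiment. Let $w_{a,j}(t)$ be $w_a$ of these counts for $t>2/3$, and zero before. Now use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ in (4). ∎

Put $\bar M_{ab}=\min(M_{ab},1)$ and $x_b=\sum_{a\in A}\bar M_{ab}$.

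**Lemma 2.** *If the communities are hidden, then*

$$\sum_{b\in[R]}\min(x_b,L)^2\le CmL\sqrt{(m+L)R}. \tag{5}$$

*Proof.* We use the first round of counts to estimate the rates and the second to predict signs.

Let $\hat b$ be the maximum likelihood estimate of $b$ from the totals $N^1_{+a}+N^1_{-a}$, $a\in A$. Set

$$\Delta_a=(\sqrt{\mu_{ab}}-\sqrt{\mu_{a\hat b}})^2,\qquad\Delta=\sum_{a\in A}\Delta_a.$$

By the Bhattacharyya bound, each possible value of $\hat b$ has probability at most its value of $e^{-\Delta/6}$, given $b$. Therefore $\mathbb E[e^{\Delta/6}\mid b]\le R$, and $\mathbb E[\Delta\mid b]\le6L$.

Let $g(x)=\min(x,\sqrt x)$. This function is increasing and subadditive. Since $x\le2y+2(\sqrt x-\sqrt y)^2$, we have

$$g(\mu_{ab})\le2g(\mu_{a\hat b})+2g(\Delta_a),\qquad g(\mu_{a\hat b})\le2g(\mu_{ab})+2g(\Delta_a). \tag{6}$$

Let $\sigma_a=\operatorname{sgn}(N^2_{+a}-N^2_{-a})$, with $\operatorname{sgn}0=0$. The sign of a sum of $k\ge1$ independent signs of mean $\lambda\ge0$ has mean at least $\kappa\min(1,\lambda\sqrt k)$. Indeed, for $k=2j+1$ and $k=2j+2$, the derivative of that mean in $\lambda$ is $(2j+1)\binom{2j}j4^{-j}(1-\lambda^2)^j$. Also, a $\mathrm{Poi}(\mu/3)$ variable is at least $\max(1,\mu/6)$ with probability at least $\kappa\min(1,\mu)$. Treating $\mu_{ab}\le1$ and $\mu_{ab}>1$ separately, we get

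$$\mu_{ab}s\lambda_{ab}\,\mathbb E[\sigma_a\mid s,b]\ge\kappa\,g(\mu_{ab})\bar M_{ab},\qquad \mu_{ab}\,\mathbb E[\sigma_a^2\mid s,b]\le g(\mu_{ab})^2 .$$

For $0\le\eta\le1/2$, apply (3) with

$$w_a=\eta\,p_a\sigma_a,\qquad p_a=\big(1+mg(\mu_{a\hat b})/L\big)^{-1}.$$

The two rounds are independent given $(s,b)$, so

$$\kappa\eta\,\mathbb E\sum_ap_ag(\mu_{ab})\bar M_{ab}-\eta^2\,\mathbb E\sum_ap_a^2g(\mu_{ab})^2\le6mL/R. \tag{7}$$

By (6), $p_ag(\mu_{ab})\le2L/m+2\sqrt{\Delta_a}$. The second expectation in (7) is thus at most $8L^2/m+48L$.

For the first expectation, discard the terms with $\mu_{ab}=0$. From (6) and $\bar M_{ab}\le g(\mu_{ab})$,

$$\frac{\bar M_{ab}}{p_ag(\mu_{ab})}\le1+\frac{2m}L(\bar M_{ab}+\Delta_a).$$

Cauchy–Schwarz, followed by Jensen's inequality in $\Delta$, gives

$$\mathbb E\Big[\sum_ap_ag(\mu_{ab})\bar M_{ab}\,\Big|\,b\Big]\ge\frac{x_b^2}{m(13+2x_b/L)}\ge\frac{\min(x_b,L)^2}{15m}.$$

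Let $Y=(Rm)^{-1}\sum_b\min(x_b,L)^2$. Since $x_b\le m$, we have $Y\le L$. We may therefore take $\eta$ in (7) to be a small constant times $Y/(L+L^2/m)$. This yields $Y^2\le CL^2(m+L)/R$, which is (5). ∎

*Proof of the upper bound in Theorem 1.* By (2), every nonempty set $A$ contains a category $b$ with $\sum_{a\in A}M_{ba}\le4L$. Removing such categories one at a time, we can number them so that the upper triangular part $B$ of $M$, including the diagonal, has row sums at most $4L$. Then $\rho\le2\|B\|$. This orientation argument is familiar from spectral bounds for sparse graphs [11].

Write $B=B'+B''$, where $B''$ contains the entries larger than $1$. By (5) with $m=1$, each column of $B''$ has at most $CL^{3/2}\sqrt R$ nonzero entries, each at most $4L$. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Hence

$$\|B''\|^2\le CL^{7/2}\sqrt R\le CR^{2/3}.$$

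Next, $(B'\mathbf 1_A)_b\le4\min(x_b,L)$. For $|A|\le m$, inequality (5) and the trivial bound give

$$\|B'\mathbf 1_A\|^2\le Cm\min\big\{L\sqrt{(m+L)R},\ L^2R/m\big\}.$$

Let $v\ge0$ be a unit vector. Let $A_k$ hold its coordinates with ranks in $[2^k,2^{k+1})$, in decreasing order, and let $v_k$ be the largest entry there. Then $\sum_k2^kv_k^2\le3$. By the triangle inequality and Cauchy–Schwarz,

$$\|B'v\|^2\le3\sum_k2^{-k}\|B'\mathbf 1_{A_k}\|^2\le C\sum_{2^k\le R}\min\big\{L\sqrt{(2^k+L)R},\ L^2R\,2^{-k}\big\}.$$

Use the first term for $2^k\le R^{1/3}L^{2/3}$ and the second term beyond that. The sum is at most $CR^{2/3}L^{4/3}$. ∎

## 4 Second moment method

We use the second moment method, as in [8], in the following form. Let $Q$ be a reference law for the graph, and let $\Lambda_\tau$ be the density with respect to $Q$ of the law of $G$ given the types $\tau$. Let $\Omega$ be a set of type assignments whose probability tends to $1$. For independent assignments $\tau,\tau'$, put

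$$W=\mathbf 1\{\tau,\tau'\in\Omega\}\,\mathbb E_Q[\Lambda_\tau\Lambda_{\tau'}],\qquad z_a=\frac1n\sum_is_is_i'\,\mathbf 1\{r_i=r_i'=a\}.$$

**Lemma 3.** *If $\mathbb E[W\,\mathbf 1\{|z_a|\ge\varepsilon\}]\to0$ for every $a$ and every $\varepsilon>0$, the communities are hidden.*

*Proof.* Let $x(\tau)=n^{-1/2}(s_i\mathbf 1\{r_i=a\})_i$, and let $y=n^{-1/2}\hat s(G)$ for a deterministic estimator. Both vectors have norm at most $1$.

Consider any probability measure supported on $\{|\langle x,y\rangle|\ge\delta\}$. Two independent samples from it satisfy

$$\mathbb E\langle x,x'\rangle^2=\|\mathbb E\,xx^{\mathsf T}\|_F^2\ge\delta^4,$$

so $|\langle x,x'\rangle|\ge\delta^2/2$ with probability at least $\delta^4/2$.

Apply this, for fixed $G$, to the prior weighted by $\Lambda_\tau\mathbf 1_\Omega\mathbf 1\{|\langle x,y\rangle|\ge\delta\}$ and normalized by its total mass $Z(G)$. We obtain

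$$\mathbb P\big(\Omega,\ |\langle x,y\rangle|\ge\delta\big)^2\le\mathbb E_QZ^2\le2\delta^{-4}\,\mathbb E\big[W\,\mathbf 1\{|z_a|\ge\delta^2/2\}\big]\to0 .\qquad∎$$

The same proof applies after conditioning on information given to the estimator.

*Proof of the lower bound in Theorem 1.* Let $m=\lfloor(R/9)^{1/3}\rfloor$ and $\lambda=1/6$. There are $m$ *hub* categories, and all edges join a hub to a non-hub. The other categories are of two kinds.

- **Decoys.** For each hub category $a^*$ there are $\lfloor R/2m\rfloor$ categories $b$ with $\mu_{a^*b}=1$, with $\mu_{ab}=1/m$ for the other hub categories, and with all $\lambda_{ab}=0$.
- **Signal categories.** The remaining $R_*\ge3m^3$ categories have $\mu_{ab}=1/m$ and $\lambda_{ab}=\lambda v^b_a$, where $v^b\in\{\pm1\}^m$.

Choose the vectors $v^b$ to form a small-bias family [12]:

$$\Big|\frac1{R_*}\sum_b\prod_{a\in S}v_a^b\Big|\le\frac1m\qquad\text{for all nonempty }S\subseteq[m]. \tag{8}$$

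Random vectors fail (8) with probability at most $2^{m+1}e^{-R_*/2m^2}<1$, so such a family exists. The model has

$$\rho=\lambda^2\sqrt{R_*/m}\ge\kappa R^{1/3}.$$

By (8), a node of unknown category says little about its hubs unless two of them share a category. In that case the node is probably a decoy. Heavy elements mask collisions in a similar way in lower bounds for distribution testing [13].

*The second moment.* Reveal which nodes are hubs, together with their categories. We may assume that hub category $a$ has $n_a=(1+o(1))n/R$ nodes. Given the hub signs, the $n'\le n$ non-hubs have independent neighbourhoods. Let $Q$ be the law of these neighbourhoods when $\lambda=0$. Let $\Omega$ require that the signs in each hub category have a sum of absolute value at most $n^{2/3}$. For two assignments let $\zeta_a=nz_a/n_a\in[-1,1]$, for $a\in[m]$.

List the categories of the neighbours of a non-hub in random order, as $\mathbf a=(a_1,\dots,a_k)$. For a node of category $b$, this list has limiting law

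$$f_b(\mathbf a)=\frac{e^{-\sum_a\mu_{ab}}}{k!}\prod_l\mu_{a_lb}.$$

Let $f$ be the average of $f_b$ over the non-hub categories.

The quantity $\mathbb E_Q[\Lambda_\tau\Lambda_{\tau'}]$ is a product over the non-hubs. Uniformly on $\Omega\times\Omega$, a node with types $(s,b)$ and $(s',b')$ contributes

$$\sum_{\mathbf a}\frac{f_b(\mathbf a)f_{b'}(\mathbf a)}{f(\mathbf a)}\prod_{l}\big(1+ss'\lambda_{a_lb}\lambda_{a_lb'}\zeta_{a_l}\big)+o(1). \tag{9}$$

To see this, compare the law of a neighbourhood $S$ for type $(s,b)$ with its law for the same category when $\lambda=0$. On $\Omega$, the ratio is

$$\prod_{i\in S}(1+s\lambda_{r_ib}s_i)\cdot\exp\big(O(n^{-1/3}+|S|/n)\big).$$

Now average the product of the two ratios over the hubs of the listed categories. The sum over list lengths is dominated, because each category has posterior-to-prior ratio at most $R$ and the lengths have Poisson tails.

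Average (9) over both types, and call the main term $\mathcal W(\zeta)$. All signal categories have the same law $f_*$, under which $k\sim\mathrm{Poi}(1)$ and the $a_l$ are independent and uniform. Let $\pi_*$ be the fraction of non-hub categories that are signal categories. Put $\omega=\pi_*f_*/f\le1$ and $\hat v_I=R_*^{-1}\sum_b\prod_{l\in I}v^b_{a_l}$. Expanding the product gives

$$\mathcal W(\zeta)=1+\pi_*\,\mathbb E_{f_*}\sum_{\substack{I\subseteq[k]\\|I|\ge2\text{ even}}}\lambda^{2|I|}\,\omega(\mathbf a)\,\hat v_I^2\prod_{l\in I}\zeta_{a_l}.$$

Suppose a category $a^*$ occurs at least twice in $\mathbf a$. Its decoys have total frequency at least $1/(3m)$ and satisfy $f_b(\mathbf a)\ge e^{-1}m^2f_*(\mathbf a)$. Hence $\omega(\mathbf a)\le9/m$. Together with (8), this shows that

$$\omega\,\hat v_I^2\le\frac1{m^2}+\frac9m\sum_{\substack{l,l'\in I\\l<l'}}\mathbf 1\{a_l=a_{l'}\}.$$

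In each term, bound $\prod_I|\zeta_{a_l}|$ by two of its factors, choosing $l$ and $l'$ for the terms of the sum. The mean of $\omega\hat v_I^2\prod_I|\zeta_{a_l}|$ is then at most $5|I|^2\|\zeta\|^2/m^3$. The expected number of sets $I$ of size $j$ is $1/j!$. Since $m^3\ge R/10$ for large $R$,

$$\mathcal W(\zeta)\le1+\frac{\|\zeta\|^2}{m^3}\sum_{j\ge2}\frac{5j^2\lambda^{2j}}{j!}\le1+\frac{28\lambda^4\|\zeta\|^2}{m^3}\le1+\frac{\|\zeta\|^2}{4R}. \tag{10}$$

*Hub categories.* The vector $\zeta$ takes polynomially many values. By Hoeffding's inequality, each has probability at most $\exp(-n\|\zeta\|^2/2R+o(n))$. By (10), for every $\delta>0$,

$$\mathbb E\big[W\,\mathbf 1\{\|\zeta\|\ge\delta\}\big]\le\exp\big(-n\delta^2/4R+o(n)\big).$$

*Other categories.* Fix a non-hub category $b$, and hub signs with $\|\zeta\|<\delta$. Under the prior weighted by $W$, the pairs $(\tau_j,\tau_j')$ of the non-hubs are independent. At $\zeta=0$, the main term of (9) does not depend on $s$ or $s'$. So for small $\delta$ and large $n$, each summand of $nz_b$ has mean at most $\varepsilon/2$ in absolute value. Hoeffding's inequality and (10) give

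$$\mathbb E\big[W\,\mathbf 1\{\|\zeta\|<\delta,\ |z_b|\ge\varepsilon\}\big]\le2\exp\big(n\delta^2/4R-n\varepsilon^2/8+o(n)\big).$$

This tends to zero for small $\delta$. By Lemma 3, the communities are hidden. ∎

## 5 Invisible attributes and the symmetric example

In the model of Section 4, the hubs can be recognized by their degrees. When the graph must show no structure at all, the exponent changes.

**Theorem 2.** *For all sufficiently large $R$,*

$$\kappa R^{1/4}L^{3/4}\le\Gamma_{\rm inv}(R)\le CR^{1/4}L^{3/4}.$$

*The lower bound holds with $d_{ab}$ constant and all $\lambda_{ab}\ge0$.*

**Lemma 4.** *Let $P$ be the mixed Poisson law with a bounded random mean $\nu$. If $D=D(P\|\mathrm{Poi}(\nu_0))\le1$, then $h:=\mathbb E(\sqrt\nu-\sqrt{\nu_0})^2\le C\sqrt D$.*

*Proof.* Split the count into $N$ and $N'$ by fair coins, which preserves $D$. Rename the halved means $\nu$ and $\nu_0$. This changes $h$ by a factor $2$. Let $\mathbb E_0$ refer to $\mathrm{Poi}(\nu_0)$, and put

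$$w=\min(\nu_0,1),\qquad\phi(N)=\sqrt N-\mathbb E_0\sqrt N,\qquad F(\nu)=\mathbb E[\phi(N)\mid\nu].$$

We have $F(\nu_0)=0$ and $F'(\nu)=\mathbb E[\sqrt{N+1}-\sqrt N\mid\nu]\ge1/(2\sqrt{\nu+1})$. Therefore

$$|F(\nu)|\ge|\sqrt{\nu+1}-\sqrt{\nu_0+1}|\ge\tfrac13\sqrt w\,|\sqrt\nu-\sqrt{\nu_0}| .$$

It follows that $\mathbb E_P[\phi(N)\phi(N')]\ge wh/9$.

We also have $\mathbb E_0[\phi^2e^{\phi^2/4}]\le Cw$. For $\nu_0\ge1$, this follows from the Chernoff bound $\mathbb P_0(|\sqrt N-\sqrt{\nu_0}|\ge x)\le2e^{-x^2}$. For $\nu_0<1$, it follows from $\phi^2\le N+\nu_0$. Using $e^x\le1+x+x^2e^{|x|}$, we get $\ln\mathbb E_0e^{t\phi(N)\phi(N')}\le Ct^2w^2$ for $0\le t\le1/2$.

The variational formula for relative entropy now gives

$$twh/9\le D+Ct^2w^2 .$$

If $\sqrt D\le w$, take $t=\sqrt D/(2w)$, or let $t\to0$ when $D=0$. Otherwise $\nu_0<\sqrt D$. In that case the variational formula applied to $N$ gives $h\le\mathbb E\nu+\nu_0\le D+e\nu_0\le C\sqrt D$. ∎

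*Proof of the upper bound in Theorem 2.* Fix $a$, and let $S$ be the set of nodes of type $(+1,a)$. Given $S$, the numbers of neighbours in $S$ of the other nodes are independent. Their limiting law $P_a$ is mixed Poisson with mean $\nu=\mu_{ab}(1+s\lambda_{ab})/2$, where $(s,b)$ is uniform over the other $2R-1$ types. Put $\nu_0=d/2R$.

Take a bounded function $\phi$ and $\varepsilon>0$. With high probability the model contains a set of size $n/2R\pm n^{2/3}$ for which the average of $\phi$ over these counts is at least $\mathbb E_{P_a}\phi-\varepsilon$. There are at most $\exp(nL/2R+o(n))$ sets of that size. In $G(n,d/n)$, each of them has this property with probability at most

$$\exp\Big(-n\big(1-\tfrac1{2R}\big)\big(\mathbb E_{P_a}\phi-\varepsilon-\ln\mathbb E_{\mathrm{Poi}(\nu_0)}e^\phi\big)+o(n)\Big).$$

Contiguity prevents the union bound from tending to zero. Optimizing over $\phi$ and $\varepsilon$ gives

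$$D(P_a\|\mathrm{Poi}(\nu_0))\le L/(2R-1).$$

For $b\ne a$, the variance of $\sqrt\nu$ over the sign $s$ is at least $M_{ab}/8$. Lemma 4 therefore gives $\sum_{b\ne a}M_{ab}\le C\sqrt{RL}$, and (2) gives $M_{aa}\le4L$.

The triangular matrix $B$ of Section 3 now has row sums at most $4L$ and column sums at most $C\sqrt{RL}$. Hence $\rho\le2\|B\|\le CR^{1/4}L^{3/4}$. ∎

For the lower bound, take $d_{ab}=d$ and $\lambda_{ab}=\lambda H_{ab}$, where $0<\lambda\le1$ and $H$ is a symmetric $0$–$1$ matrix. Put $\gamma=d\lambda^2$. Let $Q=G(n,d/n)$, and let $\Omega$ require that every category has at most $2n/R$ nodes.

Let $\alpha$ be the empirical law of the pairs $(\tau_i,\tau_i')$, and let $D$ be its relative entropy with respect to the uniform law. Put $z_{aa'}=\sum_{s,s'}ss'\,\alpha((s,a),(s',a'))$. Then

$$\mathbb E_Q[\Lambda_\tau\Lambda_{\tau'}]=\prod_{i<j}\Big(1+\frac{\gamma\,s_is_js_i's_j'H_{r_ir_j}H_{r_i'r_j'}}{n-d}\Big)\le e^{n\Phi+O(1)},$$

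where

$$\Phi=\frac\gamma2\sum_{a,b,a',b'}H_{ab}H_{a'b'}z_{aa'}z_{bb'} .$$

**Lemma 5.** *If $\Phi\le D/2$ on $\Omega\times\Omega$, the model is invisible.*

*Proof.* This is a form of the criterion in [8]. For the empirical law of $n$ independent samples on $k$ points, $\mathbb Ee^{tnD}\le(1-t)^{-(k-1)}$ when $0\le t<1$ [14]. Hence $\mathbb EW^{3/2}=O(1)$. Since $z_a\to0$ in probability, Lemma 3 applies. Contiguity follows from $\mathbb P(E)\le\mathbb P(\Omega^c)+(Q(E)\,\mathbb EW)^{1/2}$. ∎

We need two entropy estimates. Merge categories into classes $x$ with frequencies $\pi_x$. From now on, $z_{xy}$ denotes the absolute value of the merged signed overlap. Applying the variational formula to $\pm t_{xy}ss'$ gives, for all $t_{xy}\ge0$,

$$\sum_{x,y}t_{xy}z_{xy}\le D+\sum_{x,y}\pi_x\pi_y(\cosh t_{xy}-1). \tag{11}$$

Next, consider disjoint groups of cells $(x,y)$. Suppose each group lies in the row or column of a single category, and has $\sum\pi_x\pi_y\le\beta\le1/(eR)$. The total $Z_g$ of $z$ over a group is then at most $2/R$.

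Let $\theta=\ln\frac1{R\beta}\ge1$. In (11), put $t=\theta RZ_g/2\le\theta$ on group $g$, and $t=0$ elsewhere. Since $\cosh t-1\le(t/\theta)^2e^\theta/2$, we get $R(\theta/2-1/8)\sum_gZ_g^2\le D$. Therefore

$$\sum_gZ_g^2\le\frac{3D}{R\ln\frac1{R\beta}} . \tag{12}$$

*Proof of the lower bound in Theorem 2.* Choose a prime $q$ between $\sqrt{R/\ln R}$ and twice that number. Choose $k=\lfloor\ln q\rfloor$ directions in the plane $\mathbb F_q^2$.

Each of the $m=kq$ lines in these directions is a hub category. Each point receives a class of $\lfloor(R-m)/q^2\rfloor$ categories, whose total frequency $\pi$ lies between $1/(2q^2)$ and $1/q^2$. Let $H=1$ between a line and the categories of its points, and $H=0$ otherwise. With $\gamma=R/50$,

$$\rho=\tfrac1{50}\sqrt{k\cdot q\pi R}\ge\kappa R^{1/4}L^{3/4}.$$

Writing $\ell,\ell'$ for lines and $p,p'$ for points, we have $\Phi\le\gamma(S_1+S_2)$, where

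$$S_1=\sum_{p\in\ell,\ p'\in\ell'}z_{\ell\ell'}z_{pp'},\qquad S_2=\sum_{\ell,\ell'}\Big(\sum_{p'\in\ell'}z_{\ell p'}\Big)\Big(\sum_{p\in\ell}z_{p\ell'}\Big).$$

*The sum $S_2$.* For a fixed direction of $\ell'$, the groups $\{(\ell,p'):p'\in\ell'\}$ are disjoint, and (12) applies with $\beta=1/(Rq)$. The second factor is treated in the same way. Summing over directions and using Cauchy–Schwarz,

$$RS_2\le3kD/\ln q\le3D.$$

*The sum $S_1$.* Put $u_{\ell\ell'}=Rz_{\ell\ell'}$. Its row sums $u_{\ell\cdot}$ and column sums $u_{\cdot\ell'}$ are at most $2$. Applying (12) to single cells, to rows and to columns gives

$$\sum u_{\ell\ell'}^2\le\frac{3RD}{\ln R},\qquad\sum u_{\ell\cdot}^2\le3RD,\qquad\sum u_{\cdot\ell'}^2\le3RD. \tag{13}$$

Let $w_{pp'}=\sum_{\ell\ni p,\ \ell'\ni p'}u_{\ell\ell'}$, so that $w\le2k$. By (11) with $t=w/4$,

$$\tfrac14RS_1\le D+\mathbb E[\cosh(w_{pp'}/4)-1],$$

where $p$ and $p'$ are independent uniform points.

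Fix $p$, and let $v_{\ell'}=\sum_{\ell\ni p}u_{\ell\ell'}\le2$. Write $w^2=V+X$, where $V=\sum_{\ell'\ni p'}v_{\ell'}^2\le2w$. Two distinct lines share at most one point, so

$$\mathbb E_{p'}V=\|v\|_2^2/q,\qquad\mathbb E_{p'}X\le\|v\|_1^2/q^2 .$$

If $w\ge4$, then $w^2\le2X$. Also $e^{w/4}\le\sqrt q$. Treating $w<4$ and $w\ge4$ separately, the bound $\cosh(w/4)-1\le w^2e^{w/4}/32$ gives

$$\cosh(w/4)-1\le V+2\sqrt q\,X.$$

The same incidence property, now applied to $p$, gives

$$\mathbb E_p\|v\|_2^2\le\frac1q\sum u_{\ell\ell'}^2+\frac1{q^2}\sum u_{\cdot\ell'}^2,\qquad\mathbb E_p\|v\|_1^2\le\frac{k+1}q\sum u_{\ell\cdot}^2 .$$

By (13), for large $R$,

$$\mathbb E[\cosh(w/4)-1]\le3RD\Big(\frac1{q^2\ln R}+\frac1{q^3}+\frac{2(k+1)}{q^{5/2}}\Big)\le4D .$$

Thus $RS_1\le20D$ and $\Phi\le23D/50$. By Lemma 5, the model is invisible. ∎

Both constructions concentrate the signal on a few categories. Without such an imbalance, the benefit is only logarithmic.

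**Theorem 3.** *For $R\ge3$, we have $\ \frac13\ln R\le\Gamma_{\rm bal}(R)\le4\ln(2eR)$.*

*Proof.* In a balanced model $\rho$ is the common row sum, so (2) with $A=[R]$ gives the upper bound.

For the lower bound, take $H=I$ and $\gamma=\frac13R\ln R$, so that $\rho=\frac13\ln R$. By (12) for single cells, $\Phi=\frac\gamma2\sum z_{aa'}^2\le D/2$. Lemma 5 applies. ∎

Finally, consider the symmetric example of [2]. Its rates are $c_1$ for the same community and category, $c_2$ for the same community only, and $c_3$ otherwise. The conditions given there are $\xi_1>2R$ with the attribute and $\xi_2>2R$ without it, and $\rho=\xi_1/2R$. When $c_2=c_3$,

$$\frac{\xi_1}{\xi_2}=\frac{c_1+(2R-1)c_3}{c_1+c_3},$$

which tends to $R$ as $c_1/c_3\to1$. The example is balanced, so its communities cannot remain hidden beyond $\rho=4\ln(2eR)$, whatever the three rates are. For large $R$, therefore, $\xi_2=2R$ is not in general the information-theoretic threshold. When $c_2=c_3$, the graph is a symmetric SBM with $2R$ blocks, and this agrees with [7, 8].

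## 6 Conclusion

For two communities and $R$ equally likely categories, the largest benefit of observing an independent attribute, measured against Li's threshold, is a factor $R^{1/3+o(1)}$ in edge density. It has order $R^{1/4}\ln^{3/4}R$ for invisible models and order $\ln R$ for balanced ones. Symmetric examples therefore greatly understate what an attribute can be worth. The largest benefit requires an attribute that is partly visible in the graph, and in our construction that visible part masks the evidence about the communities.

Several questions remain open. The bounds in Theorem 1 differ by a factor $\ln^{2/3}R$. Its construction uses both signs of $\lambda_{ab}$, so for assortative models our results only place the exponent between $1/4$ and $1/3$. We have also not treated more than two communities, or estimators restricted to polynomial time.
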